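# Tight Approximation Bounds for Combining Machine Learning with Routing

Claude

*Autonomous unpublished manuscript*

## Abstract

The Machine Learning and Traveling Repairman Problem (ML&TRP) of Tulabandhula and Rudin fits a logistic failure model together with a repair route on $M$ nodes. We determine how well it can be approximated when the feature dimension is part of the input. For their two operational costs, a randomized polynomial-time algorithm achieves ratios $O((M/\log M)^2)$ and $O(M/\log M)$ in every metric. Under the randomized exponential time hypothesis, both orders are optimal, even on graphs where routing amounts to sorting. Under the same hypothesis we obtain the full tradeoff between time and ratio, up to constants, for general metrics, grids and the line. For the second cost on the line, the threshold is exactly the linear search constant $4.591\ldots$, unless P = NP. The same constant limits polynomial-time improvements to the first relaxation in their generalization bound.

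## 1 Introduction

A utility that predicts equipment failures usually does so in order to dispatch a crew. Tulabandhula and Rudin (2014) proposed making the prediction and the dispatch in one optimization, the *simultaneous process*, which adds the cost of the repair route to the training objective. They solve it with an exact solver, whose running time can be exponential, and with two local methods, including alternating minimization. They tie its tractability to that of the routing subproblem.

We ask how good an algorithm for this problem can be. The answer is given below for time $2^{O(k)}$ times a polynomial in the input size, where $\log_2M\le k\le M$. Polynomial time is the case $k=\lceil\log_2M\rceil$. Cost 1 and Cost 2 are the two costs optimized in that paper.

| Graphs | Cost 1 | Cost 2 |
|---|---|---|
| All metrics | $\Theta((M/k)^2)$ | $\Theta(M/k)$ |
| Grid of fixed dimension $D\ge2$ | $\Theta((M/k)^{2-1/D})$ | $\Theta((M/k)^{1-1/D})$ |
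| Line | $\Theta(M/k)$ | $4.591\ldots$ if $k=o(M)$ |

The upper bounds are unconditional. The lower bounds assume the randomized exponential time hypothesis (rETH) and mild regularity of $k$, and their constants depend on the exponent of the running time. In polynomial time, the last entry needs only P $\ne$ NP.

The first row is already tight on the complete graph with unit distances. There, as on the line, the best route for a given model is easy to find, so the difficulty comes from combining two easy problems. For Cost 2, the optimal order is reached by restarting alternating minimization from suitably chosen random routes.

These are worst-case statements. The hard instances have many features and large coefficients, and those for the constant $4.591\ldots$ have exponentially spread distances. They do not address a fixed number of features, as in the power grid experiments.

Earlier theory for this framework concerns generalization (Tulabandhula and Rudin 2013, 2014, 2015). We know of no published tight approximation bound for the joint problem. With fixed weights, routing admits constant-factor approximations (Blum et al. 1994), approximation schemes in the plane and in fixed dimension (Sitters 2014; Skachkov and Dorn 2026), and an exact algorithm on the line (Afrati et al. 1986). The constant $4.591\ldots$ comes from randomized search on a line (Beck and Newman 1970; Kao et al. 1996). Koutsoupias et al. (1996) connected search ratios with latency.

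Our algorithm uses the spanning tree cost shares of Bird (1976) and the doubling method of Blum et al. (1994). Its analysis resembles that of Karger's contraction algorithm. Gaining a logarithm by random guessing goes back at least to Berman and Karpinski (2002). Our lower bounds encode a sparsity problem, and are related to the $2^{\log^{1-\epsilon}n}$ hardness of Arora et al. (1997) and Amaldi and Kann (1998). We borrow three ideas:

- creating a gap by hashing, from Marx (2013), recently sharpened by Guruswami et al. (2026);
- encoding a clique by all of its linear combinations, from Lin (2021);
- amplifying a gap with extractors, from Zuckerman (2007).

Section 2 reviews the problem. Section 3 gives the algorithms and Section 4 the lower bounds. Section 5 treats the generalization bound, and Sections 6 and 7 close the paper.

## 2 Review of the ML&TRP

### 2.1 Learning and routing

An instance $I$ consists of labeled examples $(x_j,y_j)\in\mathbb Q^d\times\{-1,1\}$ for $j=1,\dots,m$, node features $\tilde x_1,\dots,\tilde x_M\in\mathbb Q^d$, a rational metric $d_{i,j}$ on the nodes, and rationals $C_1,C_2>0$. Its binary length is $|I|$.

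A route $\pi$ starts at node 1, visits every node and returns. For $i\ne1$, the latency $L_\pi(i)$ is the time at which $i$ is visited, and $L_\pi(1)$ is the length of the whole tour. Put $d_i=\min_\pi L_\pi(i)$. The simultaneous process minimizes

$$\mathrm{Obj}(\lambda,\pi)=\mathrm{Loss}(\lambda)+C_1\sum_{i=1}^Mw(\lambda\cdot\tilde x_i)L_\pi(i),\qquad \mathrm{Loss}(\lambda)=\sum_{j=1}^m\ln(1+e^{-y_j\lambda\cdot x_j})+C_2\|\lambda\|_2^2 .$$

**Cost 1** uses $w_1(z)=1/(1+e^{-z})$. **Cost 2**, in the modified form that Tulabandhula and Rudin optimize, uses $w_2(z)=\ln(1+e^z)$. Let OPT be the minimum. An algorithm has *ratio* $\alpha$ if it returns a pair with $\mathrm{Obj}\le\alpha\,\mathrm{OPT}$, with probability at least $2/3$ if it is randomized.

Since $w_2$ is the logistic loss of a negative example, minimizing

$$\mathrm{Loss}(\lambda)+C_1\sum_ic_i\,w_2(\lambda\cdot\tilde x_i),\qquad c_i\ge0,\tag{1}$$

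is a weighted logistic regression. Loss is always at least $2^{-\mathrm{poly}(|I|)}$: either $\|\lambda\|_2\max(1,\|x_1\|_2)\le1$ and the first example contributes a constant, or the ridge term is that large. The ridge term also bounds the norm of the minimizer. So the ellipsoid method solves (1) to any fixed relative accuracy in polynomial time, and Obj can be evaluated to such accuracy.

### 2.2 Three kinds of graphs

We index graph classes by $D$. The class $D=1$ consists of finite subsets of the line. For fixed $2\le D<\infty$, it consists of the grids $\{1,\dots,n\}^D$ with $\ell_1$ distance. The class $D=\infty$ consists of all metrics. Define

$$R(M,k)=\begin{cases}(M/k)^{2-1/D}&\text{for Cost 1},\\ (M/k)^{1-1/D}&\text{for Cost 2},\end{cases}\qquad\qquad \rho=1+\min_{z>1}\frac{1+z}{\ln z}=4.591\ldots$$

Implicit constants may depend on $D$.

## 3 Optimization

**Theorem 1 (Algorithms).**

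(a) *For each class and cost, and every integer $1\le k\le M$, a randomized algorithm achieves ratio $O(R(M,k))$ in time $2^{O(k)}|I|^{O(1)}$.*

(b) *For Cost 2 on the line and fixed $\epsilon>0$, deterministic algorithms achieve ratio $\rho+\epsilon$ in polynomial time and ratio $1+\epsilon$ in time $2^M|I|^{O(1)}$.*

### 3.1 Random routes

For $\alpha\ge1$, say that $\pi$ *$\alpha$-dominates* $\pi^*$ if $L_\pi(i)\le\alpha L_{\pi^*}(i)$ for all $i$. It is enough to check $i\ne1$. Indeed, if $\ell$ is the last node of $\pi$, then $L_\pi(1)=L_\pi(\ell)+d_\ell\le\alpha(L_{\pi^*}(\ell)+d_\ell)\le\alpha L_{\pi^*}(1)$.

**Lemma 1 (Doubling).** *Give each node $i\ne1$ a number $r_i>0$. Suppose that for each $r$ we can find a closed walk from node 1, of length at most $cr$, through all nodes with $r_i\le r$. Then we can find a route with $L_\pi(i)\le4cr_i$ for all $i\ne1$.*

*Proof.* Concatenate the walks for $r=2^j\min_ir_i$, $j=0,1,\dots$, and skip repeated nodes. Node $i$ is reached during a walk with $r<2r_i$. That walk and the earlier ones have total length at most $2cr$. ∎

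**Algorithm 1 (Random route).** Start with the set $S$ of all nodes. While $S\ne\{1\}$:

1. Compute a minimum spanning tree of $S$, rooted at node 1. Let $T(S)$ be its length, and let $\xi_i$ be the length of the edge from $i$ to its parent.
2. Choose $i\in S\setminus\{1\}$ with probability $\xi_i/T(S)$. Set $r_i=T(S)$ and delete $i$ from $S$.

Then return the route given by Lemma 1.

All nodes with $r_i\le r$ belong to the first set $S$ with $T(S)\le r$. Walking around its tree shows that Lemma 1 applies with $c=2$.

**Lemma 2 (Domination).** *For every metric, route $\pi^*$ and $g>1$, the output of Algorithm 1 $8g$-dominates $\pi^*$ with probability at least $(1-1/g)^{M-1}$.*

*Proof.* At any step, let $E=\{i\in S\setminus\{1\}:L_{\pi^*}(i)\le T(S)/g\}$. Deleting the parent edges of the nodes in $E$ splits the tree into components, each containing a node of $E\cup\{1\}$. Shortcutting a prefix of $\pi^*$ gives a path through $E\cup\{1\}$ of length at most $T(S)/g$, and this path reconnects the components. Since the tree was minimum, $\sum_{i\in E}\xi_i\le T(S)/g$.

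So, whatever happened earlier, the chosen node avoids $E$ with probability at least $1-1/g$. If it does so at all $M-1$ steps, then $L_\pi(i)\le8r_i\le8gL_{\pi^*}(i)$ for all $i\ne1$. ∎

**Lemma 3 (Domination in each class).** *In each class we can sample, in polynomial time, a route that $O((M/k)^{1-1/D})$-dominates any fixed $\pi^*$ with probability $2^{-O(k)}$.*

*Proof.* For $D=\infty$, take $g=2M/k$ in Lemma 2. The probability is at least $4^{-M/g}=2^{-k}$. For $D=1$, apply Lemma 1 with $r_i=d_i$ and $c=4$.

For a grid, put $s=\lceil(M/k)^{1/D}\rceil$ and cut the grid into $O(k)$ boxes of side at most $s$. Choose a representative in each box, with node 1 representing its own. A walk of length $r$ meets $O(1+r/s)$ boxes. Follow $\pi^*$, and detour to the representative whenever a new box is entered. This reaches the representative of node $i$ by time $O(L_{\pi^*}(i)+s)$.

By Lemma 2 with $g=2$, Algorithm 1 run on the representatives achieves the same bound for all $i$ with probability $2^{-O(k)}$. Follow its route, and sweep each box in time $O(s^D)$ on reaching the representative. The resulting walk reaches $i$ at a time $\tau_i=O(s^D+s^{D-1}L_{\pi^*}(i))$.

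The nodes with $d_i^D\le r$ can be toured in time $O(r)$. So Lemma 1 applies to $r_i=\min(\tau_i,d_i^D)$ with $c=O(1)$. If $d_i\ge s$, then $\tau_i=O(s^{D-1}L_{\pi^*}(i))$. If $d_i<s$, then $d_i^D\le s^{D-1}L_{\pi^*}(i)$. ∎

### 3.2 Fitting the model

*Proof of Theorem 1(a).* Let $(\lambda^*,\pi^*)$ be optimal. Sample $2^{O(k)}$ routes by Lemma 3. With probability at least $2/3$, one of them, $\pi$, $\alpha$-dominates $\pi^*$ with $\alpha=O((M/k)^{1-1/D})$. For each sampled route we fit the models described below, and we return the best pair found.

For Cost 2, solve (1) with $c_i=L_\pi(i)$. This is the model step of alternating minimization. Its minimum is at most $\mathrm{Obj}(\lambda^*,\pi)\le\alpha\,\mathrm{OPT}$.

For Cost 1, let $H=\{i:\lambda^*\cdot\tilde x_i>0\}$. Since $w_1>1/2$ on $H$, we have $C_1\sum_{i\in H}L_\pi(i)\le2\alpha\,\mathrm{OPT}$. We enumerate $O(M^22^k)$ sets, one of which is a set $H'\supseteq H$ with

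$$\sum_{i\in H'}L_\pi(i)\le(1+2\lceil M/k\rceil)\sum_{i\in H}L_\pi(i).\tag{2}$$

If $H$ is empty, take $H'=\emptyset$. Otherwise, guess $\ell=\max_{i\in H}L_\pi(i)$ and include every node of latency at most $\ell/M$. These contribute at most $\ell$. Divide the nodes with latency in $(\ell/M,\ell]$ into $\lceil\log_2M\rceil$ classes, with latencies within a factor 2 in each class. Cut each class into groups of $\lceil M/k\rceil$ nodes and at most one smaller group. There are at most $k+\lceil\log_2M\rceil$ groups. Guess which of them meet $H$ and include those. This gives (2).

Now solve (1) with $c_i=0$ on $H'$ and $c_i=L_\pi(i)$ elsewhere. Since $w_2(z)\le2w_1(z)$ for $z\le0$, the minimum is at most $2\alpha\,\mathrm{OPT}$. Since $w_1\le\min(1,w_2)$, the fitted model has objective at most its value in (1) plus $C_1\sum_{i\in H'}L_\pi(i)$. By (2), this is $O(\alpha M/k)\,\mathrm{OPT}$. ∎

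### 3.3 The line

**Lemma 4 (Latency and distance).** *On the line, all weights $c_i\ge0$ satisfy*

$$\sum_ic_id_i\le\min_\pi\sum_ic_iL_\pi(i)\le\rho\sum_ic_id_i .$$

*Proof.* The first inequality is immediate. There is a random unit-speed walk from 0 that reaches each $y$ with $|y|\ge1$ in expected time at most $\rho|y|$ (Beck and Newman 1970; Kao et al. 1996). After rescaling and shortcutting, it gives a random route with $\mathbb E L_\pi(i)\le\rho d_i$ for $i\ne1$.

Let the extreme nodes lie at distances $a,b\ge0$ on the two sides of node 1, so that $d_1=2(a+b)$. Returning once both have been reached gives $\mathbb E L_\pi(1)\le(\rho+1)(a+b)\le\rho d_1$. ∎

*Proof of Theorem 1(b).* Solve (1) with $c_i=d_i$. Its minimum is at most OPT. By Lemma 4, the best route for the fitted model increases the value by a factor of at most $\rho$.

We may assume that a route serves each node when it first passes it. The best route is then found by dynamic programming over the served interval and the crew's current end, as in Afrati et al. (1986). Each move costs its length times the weight still waiting, including that of node 1. Rounding the weights to polynomially many bits has negligible effect.

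There are at most $2^M$ routes of this kind. Solving (1) with $c_i=L_\pi(i)$ for each of them gives ratio $1+\epsilon$. ∎

## 4 Lower Bounds

### 4.1 Main results

The hypothesis rETH states that, for some $\epsilon>0$, no bounded-error randomized algorithm solves 3-SAT on $n$ variables in time $O(2^{\epsilon n})$.

**Theorem 2 (Main result).** *Assume rETH, and fix a class and a cost. Let $k=k(M)$ be a nondecreasing, polynomial-time computable integer function with $\log_2M\le k(M)\le M$ and $k(2M)\le2k(M)$. For every $c$ there is $\kappa>0$ such that no randomized algorithm running in time $O((2^k|I|)^c)$ has ratio $\kappa R(M,k)$ for all large $M$.*

*For $D=\infty$ this holds on complete graphs with unit distances. For $D=1$ it holds on equally spaced points.*

**Theorem 3 (Exact threshold on the line).** *Fix $\epsilon>0$ and consider Cost 2 on the line. Achieving ratio $\rho-\epsilon$ is NP-hard. Under rETH, no randomized algorithm achieves it in time $2^{o(M)}|I|^{O(1)}$.*

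### 4.2 Proofs

We first show that training data can confine the node weights to any given polytope. We then build polytopes in which the weights either can be concentrated on a few nodes or are forced to be nearly uniform. Finally, we compare the costs of routing these two kinds of weights.

Let $\omega(z)=\mathbf 1_{[z>0]}$ for Cost 1 and $\omega(z)=\max(z,0)$ for Cost 2.

**Lemma 5 (Encoding a polytope).** *Fix $0<\gamma\le1/2$. We are given a graph, a nonempty rational polytope $P=\{u:A_l\cdot u\le b_l,\ l=1,\dots,m'\}\subseteq[0,1]^n$, rational linear functions $a_2,\dots,a_M$ that are nonnegative on $P$, and a rational $\theta\in(0,1)$. Put*

$$\mathrm{val}(\theta)=\min_{u\in P,\ \pi}\ \sum_{i\ge2}\omega(a_i(u)-\theta)L_\pi(i).$$

*In polynomial time we can construct an instance on this graph and a rational $\sigma>0$ such that*

$$(1-\gamma)\,\mathrm{val}(\theta)\le\mathrm{OPT}/\sigma\le\mathrm{val}(0)+\theta .$$

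*All labels are $-1$, and the left inequality holds even without the ridge term.*

*Proof.* Set $a_1=0$. Let $W\ge1$ be an integer of polynomial length that bounds $\sum_{i=1}^M(1+a_i(u))L_\pi(i)$ for all $u\in P$ and all $\pi$.

We use Hoffman's bound (Schrijver 1986, Theorem 10.5): a point that violates a feasible rational linear system by at most $\delta$ lies within $2^{\mathrm{poly}}\delta$ of a solution. Hence there is a rational $\delta>0$ of polynomial length with the following property. If $A_l\cdot u\le b_l+\delta$ for all $l$, then some $u'\in P$ has $|a_i(u)-a_i(u')|\le\theta/3$ for all $i$.

Choose an integer $K_0=O(\log(2W/\theta))$ with $e^{\gamma K_0}\ge16W/\theta$. Choose $\sigma$ with $4e^{-K_0}\le\theta\sigma\le8e^{-K_0}$. Write $\lambda=(u,s)\in\mathbb R^{n+1}$. We specify each feature vector by its inner product with $\lambda$, which we call its score.

- One training example has score $-K_0s$.
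- For each $l$, a training example has score $K(A_l\cdot u-(b_l+\delta)s)$.
- Node $i$ has score $K(a_i(u)-\theta s/3)$.

Set $C_2=\theta\sigma/(4n+4)$. Set $C_1=\sigma$ for Cost 1 and $C_1=\sigma/K$ for Cost 2. The integer $K$ is taken large enough for the estimates below, and polynomially many bits suffice.

For the upper bound, take $\lambda=(u,1)$ with $u\in P$. The first example and the ridge term each contribute at most $\theta\sigma/4$. The other examples contribute at most $m'e^{-K\delta}\le\theta\sigma/4$. For node $i$, $C_1$ times its weight is at most $\sigma(\omega(a_i(u))+\theta/(4W))$. This uses $w_1(z)\le e^z$ when $a_i(u)=0$, and $w_2(z)\le\max(z,0)+1$. Summing proves the upper bound.

For the lower bound, note that

$$\sigma\,\mathrm{val}(\theta)\le\sigma W\le\tfrac12e^{-(1-\gamma)K_0}\le w_2(-(1-\gamma)K_0)\le\ln2 .$$

So the training loss alone suffices if $s<1-\gamma$, or if any constraint example has positive score. Otherwise $u/s$ violates each constraint by at most $\delta$. Hence some $u'\in P$ makes the score of each node $i$ at least $Ks(a_i(u')-2\theta/3)$.

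Suppose that $a_i(u')>\theta$. For Cost 1, the score is at least $K\theta/6$, so the weight is at least $1-\gamma$. For Cost 2, $C_1$ times the weight is at least $(1-\gamma)\sigma(a_i(u')-\theta)$. Summing over these nodes completes the proof. ∎

**Definition 1.** A *system* is a rational polytope $P\subseteq[0,1]^n$ with rational linear maps $\mu_1,\dots,\mu_J$ from $P$ to probability distributions on $[q]=\{1,\dots,q\}$. It is *integral* if some $u\in P$ makes every $\mu_j(u)$ a point mass. It is *$\gamma$-flat* if, for every $u\in P$, the total variation distance from $\mu_j(u)$ to uniform is at most $\gamma$ on average over $j$.

In the reductions below, an empty $P$ is detected by linear programming and the input is rejected.

The *$t$-clique problem* asks whether a $t$-partite graph with $N$ vertices per part has a clique meeting every part. Under rETH, for every $c$ there is a $t$ for which it has no randomized $O(N^c)$ algorithm (see Chen et al. 2006). Indeed, 3-coloring an $n$-vertex graph then requires time $2^{\Omega(n)}$, and it reduces to $t$-clique with $N=3^{\lceil n/t\rceil}$.

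**Lemma 6 (Systems with logarithmically many distributions).** *Fix $\gamma>0$ and $t\ge2$. There is $\delta\in(0,1)$ such that, from a $t$-clique instance and any $q\le N^\delta$, a randomized algorithm builds a system with $J=O(\log N)$ in time $O(N^{c_0})$. If there is a clique, the system is integral. Otherwise it is $\gamma$-flat with probability $1-o(1)$. The exponent $c_0$ is absolute, while the implicit constants depend on $\gamma$ and $t$.*

*Proof.* Choose a prime $p\ge4/\gamma$ and put $V=\mathbb F_p^t$, with standard basis $e_1,\dots,e_t$. Identify each part of the graph with a subset of an $\mathbb F_p$-vector space $\Sigma$ with $N\le|\Sigma|<pN$. Let $Q=\lfloor N^{1/|V|}\rfloor$. Take a family $\mathcal H$ of $O(N^2)$ maps $\Sigma\to[Q]$ under which any two distinct elements collide with probability at most $1/Q$ (Carter and Wegman 1979).

*The polytope.* A point of $P$ consists of the following distributions:

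- $\nu_v$ on $\Sigma$, for each $v\in V$;
- $\nu_{v,v'}$ on $\Sigma^2$, for each $v,v'\in V$;
- $\nu^h$ on $[Q]^V$, for each $h\in\mathcal H$.

For $(y,y')\sim\nu_{v,v'}$ we require:

- **(P1)** $y$, $y'$ and $y+y'$ have laws $\nu_v$, $\nu_{v'}$ and $\nu_{v+v'}$.
- **(P2)** If $(v,v')=(e_i,e_j)$ with $i<j$, then $(y,y')$ is always an edge between parts $i$ and $j$.
- **(P3)** For each $h$, the triple $(h(y),h(y'),h(y+y'))$ has the law of $(Z_v,Z_{v'},Z_{v+v'})$, where $Z\sim\nu^h$.

These constraints are linear, and there are $O(N^3)$ variables and constraints. A clique $(z_1,\dots,z_t)$ gives a point of $P$ at which all distributions are point masses, with $\nu_v$ located at $\sum_iv_iz_i$.

*Without a clique, little mass is concentrated.* Suppose that there is no clique, and fix a point of $P$. Put $\delta_0=1/(2t|V|)$ and

$$\Lambda=\{z\in\Sigma:\nu_v(z)>N^{-\delta_0}\text{ for some }v\}.$$

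Let $\Lambda^+$ be the set of linear combinations of $t$ elements of $\Lambda$, allowing repetition. Then $|\Lambda^+|\le(p|V|N^{\delta_0})^t=O(N^{1/(2|V|)})$.

Draw $h\in\mathcal H$ uniformly, and then draw $Z\sim\nu^h$. For each $(v,v')$, draw a pair from $\nu_{v,v'}$, conditioned on its three hash values being $(Z_v,Z_{v'},Z_{v+v'})$. By (P3), the pair has law $\nu_{v,v'}$ given $h$, and so it is independent of $h$. Let $Y_v$ be the first entry of the pair for $(v,0)$. Then $Y_v\sim\nu_v$ and $h(Y_v)=Z_v$.

Call the outcome *clean* if no entry of a drawn pair collides under $h$ with a different element of $\Lambda^+$. By independence, it fails to be clean with probability at most $2|V|^2|\Lambda^+|/Q=o(1)$.

Suppose that the outcome is clean and that $\{v:Y_v\in\Lambda\}$ contains a basis of $V$. Let $A:V\to\Sigma$ be the linear map with $Av=Y_v$ on this basis. Its image lies in $\Lambda^+$. The set $U=\{v:Z_v=h(Av)\}$ contains the basis. If $v,v'\in U$, cleanliness forces the pair drawn for $(v,v')$ to be $(Av,Av')$. Therefore $Z_{v+v'}=h(A(v+v'))$, and $v+v'\in U$.

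As $p$ is prime, it follows that $U=V$. But then (P2) makes $Ae_1,\dots,Ae_t$ a clique, a contradiction. So, on clean outcomes, $\{v:Y_v\in\Lambda\}$ lies in a proper subspace. Taking expectations gives, uniformly over $P$,

$$\frac1{|V|}\sum_v\nu_v(\Lambda)\le\frac1p+o(1).\tag{3}$$

*Making the distributions uniform.* Put $n_0=\lfloor N^{\delta_0}/2\rfloor$. Spreading the mass on $\Lambda$ uniformly over $\Sigma$ moves $\nu_v$ by at most $\nu_v(\Lambda)$ in total variation. It leaves a distribution whose probabilities are at most $1/n_0$. Every such distribution is a mixture of uniform distributions on $n_0$-element sets.

We now use the standard random construction of an extractor. Let $\beta=\gamma/2$ and $\delta=\delta_0/2$, so that $q\le\beta^2n_0$ for large $N$. Choose $r_0=\lceil\beta^{-2}\ln|\Sigma|\rceil$ independent uniformly random maps $\varphi_r:\Sigma\to[q]$. For a fixed $n_0$-element set $X$ and fixed sets $T_r\subseteq[q]$, Hoeffding's inequality gives

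$$\Pr\left[\frac1{n_0r_0}\sum_{r}\sum_{z\in X}\left(\mathbf 1_{[\varphi_r(z)\in T_r]}-\frac{|T_r|}q\right)>\beta\right]\le e^{-2\beta^2n_0r_0}.$$

There are at most $|\Sigma|^{n_0}2^{qr_0}\le e^{(1+\ln2)\beta^2n_0r_0}$ choices of these sets. So, with probability $1-o(1)$, the images of every uniform distribution on $n_0$ elements are within $\beta$ of uniform, on average over $r$. By convexity, the same holds for mixtures.

Let the $\mu_j$ be the images $\varphi_r(\nu_v)$, so that $J=|V|r_0$. By (3), their average distance from uniform is at most $\beta+1/p+o(1)\le\gamma$. If there is a clique, the point constructed above makes them all point masses. ∎

*Proof of Theorem 2.* Fix $t$, to be chosen below, and use Lemma 6 with $\gamma=1/10$. Choose the largest graph size $M$ available in the class for which $k(M)\le\delta\log_2N$. Then $M\le2^{k(M)}\le N^\delta$. Consecutive available sizes differ by a bounded factor, so $k(M)=\Omega(\log N)$ and $J=O(k(M))$.

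Use the unit complete graph, the grid, or consecutive integers, according to the class. Identify the nodes other than node 1 with $[q]$, where $q=M-1$. Apply Lemma 5 with $\gamma=1/2$, $\theta=1/(4q)$ and

$$a_i(u)=\sum_{j=1}^J\mu_j(u)(i).$$

Suppose that the system is integral. At the corresponding point, at most $J$ nodes have $a_i>0$, and $\sum_i\omega(a_i)\le J$. Any $J$ nodes can be visited in time $O(M^{1/D}J^{1-1/D})$. This is immediate for $D=1$ and $D=\infty$. On a grid, cut the enclosing cube into $\lceil J^{1/D}\rceil^D$ equal cubes and pass through them in snake order. Hence

$$\mathrm{OPT}/\sigma=O(M^{1/D}J^{2-1/D}).$$

Suppose instead that the system is $1/10$-flat. Then the distribution $(a_i(u)/J)_i$ is within $1/10$ of uniform for every $u\in P$. So at least $q/2$ nodes have $a_i(u)\ge J/(2q)$, and for these nodes $a_i(u)-\theta\ge J/(4q)$. All distances are at least 1, so their latencies sum to at least $q^2/8$ on every route. Thus

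$$\mathrm{OPT}/\sigma\ge q^2/16\quad\text{for Cost 1},\qquad \mathrm{OPT}/\sigma\ge Jq/64\quad\text{for Cost 2}.$$

Since $J=O(k)$, the two cases differ by a factor of at least $2\kappa R(M,k)$, for some $\kappa>0$ depending on $t$ and $D$. An algorithm with ratio $\kappa R(M,k)$ would distinguish them.

The reduction runs in polynomial time with an absolute exponent, and $2^k\le N$. So we would solve $t$-clique in time $O(N^{c'})$, where $c'$ depends on $c$ but not on $t$. Choosing $t$ large enough contradicts rETH. ∎

Theorem 3 needs two more lemmas. The first supplies NP-hardness when the number of distributions is unrestricted.

**Lemma 7 (NP-hard systems).** *For fixed $q$ and $\gamma>0$, it is NP-hard to distinguish integral systems from $\gamma$-flat systems.*

*Proof.* We use label cover (Arora et al. 1998; Raz 1998). An instance is a bipartite graph with a map $f_e:\Sigma\to\Sigma$ on each edge $e=(v,v')$. A labeling satisfies $e$ if $f_e$ sends the label of $v$ to that of $v'$. For every $\eta>0$ there is a fixed $\Sigma$ for which it is NP-hard to distinguish satisfiable instances from those where no labeling satisfies more than an $\eta$ fraction of the edges.

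Let $P$ consist of distributions $\nu_v$ on $\Sigma$ with $f_e(\nu_v)=\nu_{v'}$ on every edge. For each edge and each map $\varphi:\Sigma\to[q]$, include the distribution $\varphi(\nu_{v'})$. A satisfying labeling makes this system integral.

At any point of $P$, drawing labels independently satisfies $e$ with probability $\|\nu_{v'}\|_2^2$. In the second case, this quantity therefore averages at most $\eta$ over the edges. For a uniformly random $\varphi$, the expected squared Euclidean distance from $\varphi(\nu)$ to uniform is $(1-1/q)\|\nu\|_2^2$. By Cauchy–Schwarz, the system is $\sqrt{q\eta}$-flat. Take $\eta=\gamma^2/q$. ∎

The next lemma is a finite form of the classical lower bound for linear search. We include its proof for completeness.

**Lemma 8 (Hard targets).** *For every $\epsilon>0$ there is a finite set $Y$ of rationals, all of absolute value at least 1, with the following property. If a route from 0 first reaches $y$ at time $T(y)$, then the average of $T(y)/|y|$ over $Y$ is at least $\rho-\epsilon$.*

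*Proof.* First let $y$ have a random sign, with $\ln|y|$ uniform on $[0,\Delta]$. A route covering $[-e^\Delta,e^\Delta]$ may be assumed to alternate sides and to reach new ground on each excursion. Let its turning distances be $x_1,x_2,\ldots\in(1,e^\Delta]$, and put $x_0=1$.

Excursion $j$ delays by $2x_j$ every target that it leaves unfound. These are the targets beyond $x_j$ on one side and beyond $x_{j-1}$ on the other. Therefore

$$\mathbb E\frac{T(y)}{|y|}=1+\frac1\Delta\sum_jx_j\left[\left(\frac1{x_j}-e^{-\Delta}\right)+\left(\frac1{x_{j-1}}-e^{-\Delta}\right)\right].$$

Fix a small rational $\beta>0$ with $\beta e^\Delta\ge1$, and let $j^*$ be the first index with $x_{j^*}>\beta e^\Delta$. All terms are nonnegative, and $1/x_j-e^{-\Delta}\ge(1-\beta)/x_j$ for $j<j^*$. Also $1+z\ge(\rho-1)\ln z$ for all $z>0$. So the sum is at least

$$(1-\beta)\left[\sum_{j\le j^*}\left(1+\frac{x_j}{x_{j-1}}\right)-1\right]\ge(1-\beta)\big[(\rho-1)(\Delta+\ln\beta)-1\big].$$

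Take $e^\Delta=(1+\beta)^n$ and round $|y|$ up to a power of $1+\beta$. The rounded target is uniform on $Y=\{\pm(1+\beta)^j:1\le j\le n\}$. Rounding lowers $T(y)/|y|$ by a factor of at most $1+\beta$. Choose $\beta$ small and then $n$ large. ∎

*Proof of Theorem 3.* Take $Y$ from Lemma 8, and put $q=|Y|$ and $\bar y=\max_{y\in Y}|y|$. Choose $\gamma>0$ small in terms of $Y$ and $\epsilon$, and fix an integer $\Gamma\ge1+2\bar y/\gamma$.

Given a system on $Y$, place node 1 at the origin. Place a node $(j,y)$ at $\Gamma^jy$ for each $1\le j\le J$ and $y\in Y$. Apply Lemma 5 with

$$a_{(j,y)}(u)=\frac{\mu_j(u)(y)}{J\,\Gamma^j|y|},\qquad\theta=\frac{\gamma}{M^2\,\mathrm{diam}},$$

where diam is the diameter of the node set.

If the system is integral, one node $(j,y)$ has positive weight for each $j$. Visit these nodes in order of $j$. Each has latency at most $\Gamma^j|y|+2\bar y\,\Gamma^j/(\Gamma-1)\le(1+\gamma)\Gamma^j|y|$. Thus $\mathrm{OPT}/\sigma\le1+2\gamma$.

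If the system is $\gamma$-flat, fix any $u$ and $\pi$. For each $j$, shortcut $\pi$ to the $j$th copy of $Y$ and rescale. This gives a route on $Y$ with $T(y)\le L_\pi((j,y))/\Gamma^j$ and $T(y)/|y|\le2q\bar y$. Lemma 8 and flatness give

$$\sum_{i\ge2}a_i(u)L_\pi(i)\ge\rho-\epsilon-2q\bar y\gamma .$$

Subtracting $\theta$ from the weights loses at most $\gamma$. Hence $\mathrm{OPT}/\sigma\ge(1-\gamma)(\rho-\epsilon-(2q\bar y+1)\gamma)$.

For small $\gamma$, the gap between the cases exceeds $\rho-2\epsilon$, and $\epsilon$ was arbitrary. Lemma 7 now gives NP-hardness. Lemma 6 gives instances with $M=qJ+1=O(\log N)$. On these, time $2^{o(M)}|I|^{O(1)}$ would solve $t$-clique with an exponent independent of $t$, contradicting rETH. ∎

## 5 Consequence for the Generalization Bound

Tulabandhula and Rudin (2014) bound the covering number of the models that meet a budget $C$. For Cost 2, identifying each model with its coefficients, this class is

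$$\mathcal F_0(C)=\Big\{\lambda\in\mathbb R^d:\|\lambda\|_2\le B_b,\ \min_\pi\sum_iw_2(\lambda\cdot\tilde x_i)L_\pi(i)\le C\Big\}.$$

Their first step replaces each latency by $d_i$, which gives a convex class $\mathcal F_1(C)$. On the line, Lemma 4 shows that

$$\mathcal F_0(C)\subseteq\mathcal F_1(C)\subseteq\mathcal F_0(\rho C).$$

This step discards all interaction between the nodes. Nevertheless, its factor $\rho$ cannot be improved efficiently.

**Corollary 1 (Limit on computable bounds).** *Fix $0<\epsilon<1$. For Cost 2 on the line, with $d$, $B_b$ and $C$ part of the input, it is NP-hard to distinguish these two cases:*

1. *$\mathcal F_0(C)$ contains a ball of radius $(1-\epsilon)B_b$ in an affine subspace of dimension at least $(1-\epsilon)d$.*
2. *$\mathcal F_0((\rho-\epsilon)C)$ is empty.*

Consequently, unless P = NP, every polynomial-time computable upper bound on the Euclidean $r$-covering number of $\mathcal F_0(C)$ is at least $((1-\epsilon)B_b/r)^{(1-\epsilon)d}$ on some inputs where even $\mathcal F_0((\rho-\epsilon)C)$ is empty. For comparison, the standard bound with no budget at all is $(2B_b/r+1)^d$.

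*Proof.* Take the NP-hard instances of Theorem 3 with a gap exceeding $\rho-\epsilon/2$, and with $\gamma$ as small as needed. In Lemma 5, $\sigma$ does not depend on $K$. So we may increase $K$ until $C_1M\,\mathrm{diam}\le\gamma$ and $4e^{-K\theta/3}\le\gamma\sigma$.

Turn each training example into a new node with the same features. Place these nodes at distinct points of $[1/C_1,(1+\gamma)/C_1]$. All labels were $-1$, so the weight of each new node equals the loss of its example. Its latency is at least $1/C_1$. Hence $C_1$ times the new routing cost is at least the old objective without its ridge term. The lower bound for flat systems therefore persists, for every $\lambda$.

For an integral system, take $\lambda_0=(u,1)$ as in Lemma 5. Follow the old route, and then visit the new nodes from left to right. Their latencies are at most $(1+2\gamma)/C_1$. Node 1 has latency at most $4/C_1$ and weight at most $e^{-K\theta/3}$. So the routing cost is at most

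$$C:=\big((1+2\gamma)^2+\gamma\big)\sigma/C_1 .$$

For small $\gamma$, flat systems now give case 2. Finally, append coordinates in which all features vanish until $d\ge(n+1)/\epsilon$, and choose $B_b\ge(n+1)/\epsilon$. Varying $\lambda_0$ in the new coordinates gives case 1 for integral systems. ∎

## 6 Future Work

- *Bounded models.* Our lower bounds use large values of $\|\lambda\|_2\max_i\|\tilde x_i\|_2$. The best ratio as a joint function of this quantity and $M$ is not determined here.
- *Euclidean graphs.* Lemma 3 uses the regularity of the grid. We have not proved the same upper bound for arbitrary point sets in the plane.
- *Pessimistic costs.* The framework also permits $C_1<0$. Our arguments use $C_1>0$ throughout.

## 7 Conclusion

An efficient routing algorithm does not make the simultaneous process tractable. Under rETH, and with unrestricted features, random routes followed by weighted logistic regression give the best possible order of approximation on general metrics, grids and the line. For Cost 2 on the line, replacing latencies by distances attains the exact polynomial-time threshold $4.591\ldots$, unless P = NP.
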